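# The largest steps of Grenander-type estimators and their $L_\infty$-error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ be a Grenander-type estimator of a decreasing function $f$ on $[0,1]$. We ask whether its supremum error can be read from its own graph. We show that the error, the largest jump and the longest flat piece of $\hat f_n$ are asymptotically independent Gumbel variables. The ratio of the error to the largest jump tends to $4^{-1/3}$, with logistic fluctuations whose centering and scale depend on $n$ only. The same holds for the ratio of the horizontal error to the longest flat piece. This gives asymptotically exact confidence bands that need no estimate of a derivative or a variance, no tuning parameter and no resampling.

*AMS subject classifications.* 62E20, 62G15, 62G20.

*Keywords.* Least concave majorant, maximal spacing, largest jump, pivot, confidence band.

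## 1. Introduction

The estimators of a monotone density, failure rate or regression function introduced by Grenander [10] and Brunk [3] are step functions that choose their own steps. Their limit at a fixed point was found by Prakasa Rao [18]. Groeneboom [12, 13] related them to the process of locations of the maximum of Brownian motion minus a moving parabola. This led to central limit theorems for $L_p$-errors [15, 7], to an extremal limit theorem for that process [16], and to the theorem of Durot, Kulikov and Lopuhaä [8] that a standardized supremum error is asymptotically Gumbel.

The standardization in [8] contains $f'$ and a local variance, and the centering contains an integral of both. A confidence band based on that theorem therefore needs estimates of these functions, or a smoothed bootstrap, since the ordinary bootstrap is inconsistent [17, 19]. At a single point the derivative can be avoided, by likelihood ratios [2] or by normalizing with the length of the flat piece through the point, as in Deng, Han and Zhang [5]. The bands of Dümbgen [6] and of Yang and Barber [21] also avoid $f'$. They are calibrated for all monotone functions at once, rather than to have exact coverage at the true one.

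The steps themselves have received less attention. Their number is studied in [14]. In [8, Lemma 5.1], the longest flat piece is bounded by twice the error of the inverse estimator, which gives the order $(\log n/n)^{1/3}$. In the same way, a jump is at most twice the supremum error. We ask for a converse: *do the largest steps of $\hat f_n$, which are observed, determine its supremum error, which is not?*

They do. Let $E_n$ be the unweighted supremum error on an interval and $J_n$ the largest jump there. We prove that, for an explicit sequence $b_{n,1}\to1$ that involves neither $f$ nor the model,
$$
\log n\,\Bigl\{4^{1/3}\frac{E_n}{J_n}-b_{n,1}\Bigr\}
$$
converges to the standard logistic law. This follows from Theorem 2.1, which gives the joint limit of the error, the largest jump and the longest flat piece, with an arbitrary Hölder weight. The three are asymptotically independent, and their centerings depend on the unknown functions through one common number, which cancels in a ratio. To our knowledge, the limit laws of the two largest steps, the independence and the pivot are all new.

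As in [8], we work with the inverse process on blocks. For the limiting process, the mean numbers of steps of given sizes follow from [13]. They were also computed, in the language of Burgers turbulence, by Frachebourg and Martin [9]. Two further problems have to be solved. We must show that large steps and large errors do not occur together, which we do by an $L_2$ inequality and Gaussian concentration. We must also pass from Brownian motion to the data, although an arbitrarily small perturbation can split a step in two.

Section 2 contains the assumptions, the main results and the bands. Section 3 states two results on the inverse process, and Section 4 proves them. The main results are proved in Section 5.

## 2. Assumptions and main results

Write $\ell=\log n$. Let $F_n$ be a cadlag step estimator of $F(t)=\int_0^tf$ with finitely many jumps, and put $F_n^+(t)=\max\{F_n(t),F_n(t-)\}$. The estimator $\hat f_n$ is the left derivative of the least concave majorant of $F_n$. Its jump points are $\tau_1<\tau_2<\cdots$, with $\tau_0=0$, and $g$ is the generalized inverse of $f$. We use three assumptions of [8] under their original labels. Assumption (A3) of that paper is not needed.

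**(A1)** $f$ is decreasing and differentiable on $[0,1]$, and $|f'|$ is bounded away from $0$ and $\infty$.

**(A2)** There are $q\ge4$, $C_q>0$, a function $L$ with $L'$ bounded away from $0$ and $\infty$, and versions of $F_n$ and of a Brownian motion or bridge $B_n$, such that
$$
\mathbb P\bigl(n^{1-1/q}\|F_n-F-n^{-1/2}B_n\circ L\|_\infty>x\bigr)\le C_qx^{-q},\qquad 0<x\le n .
$$

**(A4)** $f'$ and $L''$ are Hölder continuous with exponent $\sigma\in(0,1]$.

These suffice for the error and the flat pieces. They cannot suffice for the jumps. One can round off every corner of the concave majorant by an arbitrarily small change of $F_n$, which keeps (A2) and breaks each jump into many small ones.

For $I=[x,x']\subset(0,1)$, let $\mathcal G(I)$ be the $\sigma$-field generated by $F_n^+(t)-F_n^+(x)$, $t\le x$, and $F_n^+(t)-F_n^+(x')$, $t\ge x'$. Let $\mathcal S(I)$ be the event that some line with slope within $n^{-1/3}\ell$ of $f(x)$ lies above $F_n^+$ on $(x,x')$ and touches it at two points of $(x,x')$.

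**(A5)** Assumption (A2) holds with $q>4$. For every $\epsilon_0>0$, uniformly over intervals $I$ of length at most $n^{-1/3}\ell^{-10}$,
$$
\mathbb P\bigl\{\mathbb P(\mathcal S(I)\mid\mathcal G(I))>\epsilon_0\bigr\}=O(n^{-1/2}).
$$

**Proposition 2.1.** *Assume (A1), (A2) with $q>4$, and $f(1)>0$. Then (A5) holds in each of the following models.*

*(a) $F_n$ is the empirical distribution function of a sample from the density $f$ on $[0,1]$.*

*(b) $F_n$ is the Nelson–Aalen estimator for lifetimes with failure rate $f$ on $[0,1]$. Censoring is independent, with a distribution function that is Lipschitz and smaller than $1$ on $[0,1]$.*

*(c) $F_n(t)=n^{-1}\sum_{i\le nt}y_i$, where $y_i=f(i/n)+\varsigma(i/n)\xi_i$. Here $\varsigma$ is positive and Lipschitz, and the $\xi_i$ are i.i.d. and centered, with a continuous distribution function and $\mathbb E|\xi_i|^q<\infty$.*

For (A2) in these models, see [8, Section 2.1] and [7]. In (c), positivity of $f$ is no restriction for the least squares estimator, since a constant can be added to the responses.

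### 2.1. Joint limiting distribution

Let $T_n=(u_n,v_n]$, where $u_n$ and $1-v_n$ are at least $n^{-1/3}\ell$ and $\liminf(v_n-u_n)>0$. The local horizontal and vertical scales are
$$
\alpha(t)=\bigl(4L'(t)/f'(t)^2\bigr)^{1/3},\qquad \beta(t)=|f'(t)|\alpha(t)=\bigl(4|f'(t)|L'(t)\bigr)^{1/3}.
$$
Let $w$ be a positive Hölder continuous function on $[0,1]$. Decreasing $\sigma$ if necessary, we take its exponent to be $\sigma$. Define
$$
\begin{aligned}
M_{n,0}&=n^{1/3}\sup_{t\in T_n}\frac{w(t)}{\beta(t)}\,|\hat f_n(t)-f(t)|,\\
M_{n,1}&=n^{1/3}\max_{\tau_i\in T_n}\frac{w(\tau_i)}{\beta(\tau_i)}\,\{\hat f_n(\tau_i)-\hat f_n(\tau_i+)\},\\
M_{n,2}&=n^{1/3}\max_{\tau_i\in T_n}\frac{w(\tau_i)}{\alpha(\tau_i)}\,(\tau_i-\tau_{i-1}).
\end{aligned}
$$
With $a_1$ the largest zero of the Airy function, put $\kappa=2^{1/3}|a_1|$ and $\lambda=4^{1/3}/\mathrm{Ai}'(a_1)$. We use the following constants.

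| $j$ | quantity | $\theta_j$ | $\nu_j$ | $K_j$ |
|---|---|---|---|---|
| 0 | error | $2^{-1/3}$ | $1$ | $2^{5/3}\lambda$ |
| 1 | jump | $2^{1/3}$ | $3/2$ | $\lambda^2\sqrt\pi/4$ |
| 2 | flat piece | $2^{1/3}$ | $1/2$ | $2^{11/3}\sqrt\pi$ |

Finally, let $w_n=\sup_{T_n}w$ and
$$
\Lambda_n=\int_{T_n}\frac{n^{1-w_n/w(t)}}{\alpha(t)}\,dt,\qquad
\mu_{n,j}=1-\frac{\kappa\theta_j}{\ell^{2/3}}+\frac1\ell\Bigl[\frac{\nu_j}3\log\ell+\log(K_j\Lambda_n)\Bigr].
$$

**Theorem 2.1.** *Assume (A1), (A2) and (A4), and put*
$$
\Gamma_{n,j}=\ell\,\Bigl\{\frac{M_{n,j}}{w_n\theta_j\ell^{1/3}}-\mu_{n,j}\Bigr\}.
$$
*Then $(\Gamma_{n,0},\Gamma_{n,2})$ converges in distribution to a pair of independent standard Gumbel variables. If (A5) also holds, $(\Gamma_{n,0},\Gamma_{n,1},\Gamma_{n,2})$ converges to a triple of independent standard Gumbel variables.*

For $w\equiv1$, the statement about $\Gamma_{n,0}$ alone is Theorem 2.2 of [8], which allows intervals somewhat closer to the boundary.

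### 2.2. The error relative to the largest step

The weights $w=\beta$ and $w=\alpha$ lead to quantities that involve no unknown scale:
$$
\begin{aligned}
E_n&=\sup_{t\in T_n}|\hat f_n(t)-f(t)|,& J_n&=\max_{\tau_i\in T_n}\{\hat f_n(\tau_i)-\hat f_n(\tau_i+)\},\\
H_n&=\sup_{t\in T_n}|g(\hat f_n(t))-t|,& G_n&=\max_{\tau_i\in T_n}(\tau_i-\tau_{i-1}).
\end{aligned}
$$
Thus $H_n$ is the largest horizontal distance from $\hat f_n$ to $f$, and $G_n$ is the length of the longest flat piece. In particular, Theorem 2.1 gives
$$
G_n=(2+o_p(1))\Bigl(\frac{\log n}{n}\sup_{T_n}\frac{L'}{f'^2}\Bigr)^{1/3},
$$
which is the exact constant in [8, Lemma 5.1].

The number $\Lambda_n$ depends on the fine behavior of $w$ near its maximum, but not on $j$. Hence $b_{n,j}=1+\mu_{n,0}-\mu_{n,j}$ is universal:
$$
\begin{aligned}
b_{n,1}&=1+\frac{\kappa(2^{1/3}-2^{-1/3})}{\ell^{2/3}}+\frac1\ell\Bigl[-\frac16\log\ell+\log\frac{2^{11/3}}{\lambda\sqrt\pi}\Bigr],\\
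b_{n,2}&=1+\frac{\kappa(2^{1/3}-2^{-1/3})}{\ell^{2/3}}+\frac1\ell\Bigl[\frac16\log\ell+\log\frac{\lambda}{4\sqrt\pi}\Bigr].
\end{aligned}
$$

**Theorem 2.2.** *Assume (A1), (A2) and (A4). For every $z\in\mathbb R$,*
$$
\mathbb P\Bigl(\log n\,\Bigl\{4^{1/3}\frac{H_n}{G_n}-b_{n,2}\Bigr\}\le z\Bigr)\to\frac1{1+e^{-z}} .
$$
*If (A5) also holds, then*
$$
\mathbb P\Bigl(\log n\,\Bigl\{4^{1/3}\frac{E_n}{J_n}-b_{n,1}\Bigr\}\le z\Bigr)\to\frac1{1+e^{-z}} .
$$

### 2.3. Confidence bands

Fix $a\in(0,1)$ and put $c_{n,j}=4^{-1/3}\{b_{n,j}+\ell^{-1}\log((1-a)/a)\}$. Under (A1), (A2), (A4) and (A5), Theorem 2.2 gives
$$
\mathbb P\bigl(|\hat f_n(t)-f(t)|\le c_{n,1}J_n\ \text{ for all }t\in T_n\bigr)\to1-a .
$$
Without (A5), and with $d_n=c_{n,2}G_n$, it gives
$$
\mathbb P\bigl(f(t+d_n)\le\hat f_n(t)\le f(t-d_n)\ \text{ for all }t\in T_n\bigr)\to1-a .
$$
On the last event, $\hat f_n(t+d_n)\le f(t)\le\hat f_n(t-d_n)$ whenever $t\pm d_n\in T_n$.

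Both bands are computed from the graph of $\hat f_n$ and from $n$, by the same formula in every model. The half-width $c_{n,1}J_n$ equals $(1+o_p(1))E_n$. To first order, the first band is therefore the narrowest band of constant width around $\hat f_n$ that contains $f$.

These are limits for a fixed $f$. Unlike the bands of [6], ours are not claimed to cover uniformly over all monotone functions. The expansions also discard terms of order $\ell^{-1/3}$, so convergence should be expected to be slow. Since the centering is universal, $c_{n,j}$ may be replaced by the exact quantile of the ratio in any one model satisfying the assumptions, such as Gaussian regression with linear $f$. The asymptotic level is then unchanged.

## 3. The inverse process

For an upper semicontinuous function $Y$, let $V_Y(c)$ be the greatest maximizer of $Y(s)+2cs$. This is nondecreasing and right-continuous in $c$. Put
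$$
\begin{aligned}
m_0(Y,D)&=\sup_{|c|\le D}|V_Y(c)-c|,\\
m_1(Y,D)&=\sup\{c'-c:\ V_Y(c)=V_Y(c'),\ |c|,|c'|\le D\},\\
m_2(Y,D)&=\sup_{|c|\le D}\{V_Y(c)-V_Y(c-)\}.
\end{aligned}
$$
Intervals of constancy of $V_Y$ correspond to jumps of the slope of the concave majorant of $Y$. Jumps of $V_Y$ correspond to flat pieces of that slope.

Let $W$ be two-sided Brownian motion, $X(s)=W(s)-s^2$ and $V=V_X$. The process $\zeta(c)=V(c)-c$ is stationary [13]. Define
$$
\rho_j(x)=K_j\,(x/\theta_j)^{\nu_j}\exp\{-\tfrac13(x/\theta_j)^3-\kappa x\}.
$$
Let $\omega=\ell^{1/2}$. Choose $\Delta\sim\ell^{2/3}$ such that $n^{1/3}\int_{T_n}dt/\alpha(t)$ is an integer multiple of $\Delta$.

**Theorem 3.1.** *Let $\Delta/3\le D\le2\Delta/3$ and $x_j\sim\theta_j\ell^{1/3}$. Then, for $j\ne j'$ in $\{0,1,2\}$,*
$$
\mathbb P(m_j(X,D)>x_j)\sim2D\rho_j(x_j),\qquad
\mathbb P\bigl(m_j(X,D)>x_j,\ m_{j'}(X,D)>x_{j'}\bigr)=O(n^{-3/8}).
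$$

The sequences are arbitrary, so these statements hold uniformly. Note that $\rho_j(x_j)=n^{-1/3+o(1)}$.

Cut $T_n$ into $O(n^{1/3})$ consecutive cells $T_{n,i}$ with $n^{1/3}\int_{T_{n,i}}dt/\alpha(t)=\Delta$. Let $t_i$ be the midpoint of $T_{n,i}$, and put $\alpha_i=\alpha(t_i)$ and $\beta_i=\beta(t_i)$. In the coordinate $s$ given by $t=t_i+n^{-1/3}\alpha_is$, the cell has endpoints $\pm\Delta/2+o(1)$. For $|s|\le4\Delta$, put
$$
X_{n,i}(s)=\frac{2n^{2/3}}{\alpha_i\beta_i}\bigl\{F_n^+(t)-F_n(t_i)-f(t_i)(t-t_i)\bigr\}.
$$
Write $B_n(t)=W_n(t)-\xi t$, where $W_n$ is a Brownian motion, extended to $\mathbb R$, and $\xi$ is either $0$ or $W_n(1)$. With $r_i=n^{-1/3}\alpha_iL'(t_i)$, the process
$$
X_i(s)=r_i^{-1/2}\{W_n(L(t_i)+r_is)-W_n(L(t_i))\}-s^2
$$
has the law of $X$.

**Theorem 3.2.** *Assume (A1), (A2) and (A4). Fix $j$, and assume (A5) if $j=1$. Let $x_i,x_i',D,D'$ be deterministic and satisfy, uniformly in $i$,*
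$$
x_i\sim\theta_j\ell^{1/3},\qquad \sum_i\Delta\rho_j(x_i)=O(1),\qquad x_i'=x_i+o(\ell^{-2/3}),\qquad D,D'=\Delta/2+O(\omega).
$$
*Then, with probability tending to one, for every $i$,*
$$
m_j(X_{n,i},D')>x_i'\iff m_j(X_i,D)>x_i .
$$

## 4. Proofs of Theorems 3.1 and 3.2

Below, $C$ is a positive constant that may change from line to line, and $n$ is large. We put $h=\ell^{-12}$ and $\epsilon=\ell^{-2}$. We use four published results. In the first,
$$
\Psi(r,s)=\mathbb P\{W(t)-t^2-2st\le r\text{ for all }t\ge0\}.
$$

**(F1)** [13, Corollary 3.4; 14, Theorem 2.2] The limit $k(s)=\lim_{r\downarrow0}\Psi(r,s)/r$ exists, and it is positive and nondecreasing. As $s\to\infty$,
$$
k(s)\sim4s,\qquad k(-s)\sim\lambda\exp(-2s^3/3-\kappa s).
$$
The density of $\zeta(0)$ is $\mu(s)=k(s)k(-s)/2$. In particular, $2\mu(s)\sim\rho_0(s)$.

**(F2)** [13, Theorem 4.1; 14, Theorem 2.1 and Lemma 2.3] $V$ is a pure jump process with finitely many jumps in bounded intervals. Put $\chi(s)=e^{-2s^3/3}k(s)$. The mean number of jumps per unit length with size in $dy$ is
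$$
y\,p(y)\int\chi(-z)\chi(z+y)\,dz\;dy,
$$
where $p(y)\sim2e^{-\kappa y}$ as $y\to\infty$.

**(F3)** [16], in the form of Lemma 6.3 of the supplement to [8]. Suppose $x,d\to\infty$, $x/d\to0$, $d\mu(x)\to0$ and $\log(d\mu(x))/d^3\to0$. Then $\mathbb P(\sup_{[0,d]}|\zeta|>x)\sim2d\mu(x)$.

**(F4)** [8, Theorem 3.1] Let $\hat U_n(a)$ be the greatest maximizer of $F_n^+(t)-at$, which is the inverse of $\hat f_n$. Under (A1) and (A2), $\sup_a|\hat U_n(a)-g(a)|=O_p((\ell/n)^{1/3})$.

Call $Y$ *regular* if $|V_Y(c)-c|\le\omega$ for $|c|\le2\Delta$. By (F1) and the monotonicity of $V$,
$$
\mathbb P(X\text{ is not regular})\le\exp(-\ell^{3/2}/C).\tag{4.1}
$$

### 4.1. The limiting process

**Lemma 4.1.** *Uniformly in $|s|\le3\Delta$ and $0<r\le\ell^{-4}$, we have $\Psi(r,s)\sim rk(s)$.*

*Proof.* Put $t_0=\ell^{-3}$ and $b=2st_0+t_0^2=o(\sqrt{t_0})$, and let $\varphi$ be the $N(0,t_0)$ density. Consider $r+2st+t^2-W(t)$, given its value $y>0$ at $t_0$. On $[0,t_0]$ it is a Brownian bridge from $r$ to $y$, minus $t(t_0-t)$. Since $0\le t(t_0-t)\le t_0t$, its probability $\pi(r,y)$ of staying positive satisfies
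$$
1-e^{-2r(y-t_0^2)_+/t_0}\le\pi(r,y)\le1-e^{-2ry/t_0}.
$$
By the Markov property,
$$
\Psi(r,s)=\int_0^\infty\varphi(y-r-b)\,\pi(r,y)\,\Psi(y,s+t_0)\,dy .
$$
We compare this with $r\tilde k(s)$, where
$$
\tilde k(s)=\frac2{t_0}\int_0^\infty\varphi(y-b)\,y\,\Psi(y,s+t_0)\,dy .
$$
Letting $r\downarrow0$ in the upper bound gives $\tilde k(s)\ge k(s)\ge e^{-C\ell^2}$. The range $y>1$ contributes at most $re^{-\ell^3/C}$ to either expression, so it is negligible. The range $y<t_0$ is negligible compared with $[\sqrt{t_0},2\sqrt{t_0}]$, because $\Psi$ increases in its first argument. On $[t_0,1]$ the ratio of the two integrands is $1+O(1/\ell)$.

Hence $\Psi(r,s)\sim r\tilde k(s)$ uniformly. Letting $r\downarrow0$ shows that $\tilde k(s)\sim k(s)$. ∎

The next lemma adapts Chernoff's derivation [4] of the density $\mu$. A *window* is an interval $I=[y,y+h]$ with $y\in(h/2)\mathbb Z$ and $|y|\le\Delta$. For $c<c'$ in $[-\Delta,\Delta]$, put $X_c(s)=X(s)+2cs$ and
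$$
\begin{aligned}
Q_-&=\sup_{s\le y}X_c(s)-X_c(y),& Q_+&=\sup_{s\ge y+h}X_{c'}(s)-X_{c'}(y+h),\\
R_-&=\sup_{s\in I}X_c(s)-X_c(y),& R_+&=\sup_{s\in I}X_{c'}(s)-X_{c'}(y+h).
\end{aligned}
$$
Also put $\Pi=\frac h2\,k(c-y)\,k(y+h-c')$, so that $\Pi\ge e^{-C\ell^2}$. Conditions written with $\pm$ are required for both signs.

**Lemma 4.2.** *Uniformly in $I,c,c'$,*
$$
\mathbb P\{V(c),V(c')\in I\}\sim\mathbb P\{V(c)=V(c')\in I\}\sim\Pi .
$$
*Moreover, for each fixed $b\ge2$ and with $C$ independent of $b$,*
$$
\mathbb P(Q_\pm\le2b\sqrt h)\le9b^2\Pi,\qquad
\mathbb P\bigl(Q_\pm\le R_\pm+\sqrt h,\ R_-\vee R_+>(b-1)\sqrt h\bigr)\le C\Pi/b.\tag{4.2}
$$

*Proof.* The variables $Q_-$ and $Q_+$ are independent of each other and of the increments of $W$ on $I$. Their distribution functions are $\Psi(\cdot,c-y)$ and $\Psi(\cdot,y+h-c')$. Since $V(c)\le V(c')$, the event $\{V(c),V(c')\in I\}$ is almost surely equal to $\{Q_\pm\le R_\pm\}$.

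After rescaling $I$ to $[0,1]$, both $X_c$ and $X_{c'}$ become a Brownian motion plus a drift with derivative at most $\vartheta=C\Delta\sqrt h\to0$ in absolute value. So $h^{-1/2}(R_-,R_+)$ has uniformly sub-Gaussian tails and converges to $(M,M-W(1))$, where $M=\max_{[0,1]}W$. The event $R_-\vee R_+>\ell^{-4}/2$ has probability at most $Ce^{-\ell^4/C}=o(\Pi)$.

Condition on the increments on $I$ and apply Lemma 4.1. This gives (4.2), and also
$$
\mathbb P(Q_\pm\le R_\pm)\sim2\Pi\,\mathbb E[M(M-W(1))]=\Pi .
$$
The last equality holds because $M$, $M-W(1)$ and their difference all have second moment $1$.

If $V(c)\neq V(c')$ both lie in $I$, then the maximizers of $X_c$ and $X_{c'}$ over $I$ differ. This depends only on the increments on $I$. After rescaling, it forces the maximizers of $W(t)\pm\vartheta t$ on $[0,1]$ to differ. That has probability $o(1)$, since the maximizer of $W$ is unique and interior, and the vertices of its concave majorant accumulate only at $0$ and $1$ [11]. By the Cauchy–Schwarz inequality, this case contributes $o(\Pi)$. ∎

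Let $m=c'-c\sim(2\ell)^{1/3}$. By (F1) and Laplace's method at $z=m/2$,
$$
\frac12\int k(-z)k(z-m)\,dz\sim P(m):=\frac{\lambda^2}2\Bigl(\frac\pi{2m}\Bigr)^{1/2}e^{-m^3/6-\kappa m}.
$$
Since $k$ is monotone, the sum of $\Pi$ over all $y\in h\mathbb Z$ lies between the values of the left side at $m$ and at $m-2h$. For $c=0$, the terms with $|y|>\Delta$ are negligible, as is $\mathbb P(|V(0)|>\Delta-h)$. Therefore
$$
\mathbb P\{V(0)=V(m)\}\sim P(m),\qquad\sum_{\text{windows}}\Pi\le CP(m).\tag{4.3}
$$
The first relation agrees with the exact formula (45) in [9].

Put $x=0.999(2\ell)^{1/3}$. A *large step* is a maximal interval of constancy of $V$ of length at least $x$ that meets $[-\Delta,\Delta]$, or a jump of $V$ in $[-\Delta,\Delta]$ of size at least $x$. A *large error* is a point $|c|\le\Delta$ with $|\zeta(c)|\ge4^{-1/3}x$.

**Lemma 4.3.** *The probability that there are two large steps, or a large step and a large error, is $O(n^{-3/8})$.*

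*Proof.* Let $S$ be the generalized inverse of $V$, so that $-2S$ is the slope of the concave majorant of $X$. Put $Z(s)=S(s)-s$, and let $\|Z\|$ be its norm in $L_2[-2\Delta,2\Delta]$.

If $X$ is replaced by its linear interpolation on a finite grid, the slope of the majorant is an $L_2$-projection of the slope of $X$ onto a convex cone. It is therefore a contraction of that slope. Refining and enlarging the grid, we see that adding to $W$ a function $u$ with $u'\in L_2$ changes $\|Z\|$ by at most $\|u'\|_2/2$. Each $Z(s)$ is distributed as $-\zeta(0)$, so $\mathbb E\|Z\|\le C\sqrt\Delta$. The Gaussian concentration inequality gives
$$
\mathbb P(\|Z\|>C\sqrt\Delta+y)\le e^{-2y^2},\qquad y>0.\tag{4.4}
$$

By (4.1) we may assume that $X$ is regular. All the points considered below then lie in $[-2\Delta,2\Delta]$. The path of $Z$ has slope $-1$ between upward jumps. Call a maximal interval on which $Z$ has constant sign a *run*. If $Z$ has a one-sided limit $b$ at some point, the corresponding run contributes at least $|b|^3/3$ to $\|Z\|^2$. This contribution comes from the interval of length $|b|$ to the right of the point if $b>0$, and to the left if $b<0$.

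A large step is a jump or a linear stretch of $Z$ over which $Z$ changes by at least $x$. If $|Z|\ge2x/3$ at an end of a large step, then $\|Z\|^2\ge8x^3/81$.

Otherwise each large step crosses zero, between values $-a$ and $b$ with $a,b>x/3$ and $a+b\ge x$. It then separates two runs, which contribute at least $x^3/81$ each and at least $x^3/12$ together. A second large step lies at another change of sign, so it brings in a third run. A large error gives a run contributing at least $x^3/12$, and one of the two runs of the step is different from that run.

In all cases,
$$
\|Z\|^2\ge\bigl(\tfrac1{12}+\tfrac1{81}\bigr)x^3>0.19\,\ell .
$$
Since $\Delta=o(\ell)$, inequality (4.4) bounds the probability of this by $n^{-0.38+o(1)}$. ∎

*Proof of Theorem 3.1.* The bound on joint probabilities follows from Lemma 4.3. The case $j=0$ of the first statement is (F3).

Let $N_1(x)$ be the mean number per unit length of maximal intervals of constancy of $V$ that are longer than $x$. By stationarity,
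$$
\mathbb P\{V(0)=V(m)\}=\int_m^\infty N_1(x)\,dx .
$$
Since $N_1$ is monotone, $N_1(m)$ lies between the difference quotients of this integral over the two adjacent intervals of length $\vartheta/m^2$. By (4.3), and because $P(m\pm\vartheta/m^2)/P(m)\to e^{\mp\vartheta/2}$, letting $\vartheta\downarrow0$ gives
$$
N_1(x_1)\sim x_1^2P(x_1)/2=\rho_1(x_1).
$$

Let $N_2(x)$ be the mean number per unit length of jumps larger than $x$. By (F1) and Laplace's method at $z=-y/2$, the density in (F2) is asymptotic to
$$
2ye^{-\kappa y}\cdot4y^2e^{-y^3/6}\Bigl(\frac\pi{2y}\Bigr)^{1/2}=4\sqrt{2\pi}\,y^{5/2}e^{-y^3/6-\kappa y},
$$
in agreement with (76) in [9]. Integration gives $N_2(x_2)\sim\rho_2(x_2)$.

For $j=1,2$, let $\mathcal N$ count the steps of type $j$ that exceed $x_j$ and lie in $[-D,D]$. An interval of constancy is located by its right end. Then $\mathbb E\mathcal N\sim2D\rho_j(x_j)$. We have $\mathbb E\mathcal N^2=O(\Delta^2)$, and $\mathcal N\le3\Delta$ when $X$ is regular. By (4.1) and Lemma 4.3,
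$$
\mathbb E[\mathcal N;\,\mathcal N\ge2]=O(\Delta n^{-3/8})=o(\mathbb E\mathcal N),
$$
so $\mathbb P(\mathcal N\ge1)\sim2D\rho_j(x_j)$. This is the claim for $j=2$. For $j=1$, the intervals of constancy concerned have length at most $2\omega=o(D)$ when $X$ is regular, so the claim follows by changing $D$ by $\pm2\omega$. ∎

### 4.2. From Brownian motion to the estimator

**Lemma 4.4.** *There are $\gamma\in(0,1/7)$ and events $\Omega_n$ with $\mathbb P(\Omega_n^c)\to0$, on which*
$$
|X_{n,i}(s)-X_i(s)|\le\delta:=n^{-\gamma}\qquad\text{for all $i$ and all }|s|\le4\Delta .
$$
*If $q>4$, we can take $\mathbb P(\Omega_n^c)\le n^{-1/3-\gamma}$.*

*Moreover, with probability tending to one, all $X_{n,i}$ are regular and, for $|c|\le2\Delta$,*
$$
V_{X_{n,i}}(c)=\frac{n^{1/3}}{\alpha_i}\bigl\{\hat U_n\bigl(f(t_i)-n^{-1/3}\beta_ic\bigr)-t_i\bigr\}.\tag{4.5}
$$

*Proof.* Insert (A2) in the definition of $X_{n,i}$, and use $\beta_i=|f'(t_i)|\alpha_i$ and $(\alpha_i\beta_i)^2=4\alpha_iL'(t_i)$. There are four terms.

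The term from $F$ is $-s^2+O(n^{-\sigma/3}\Delta^3)$. The term from $W_n$ is the Brownian part of $X_i$, evaluated at $s+O(n^{-1/3}\Delta^2)$. The term from $\xi$ is $O(|\xi|n^{-1/6}\Delta)$. By Gaussian tail bounds, the errors in these last two terms are at most $n^{-1/7}$ for all $i$ and $s$, except with probability smaller than every power of $n$.

The remainder in (A2) contributes more than $\delta/2$ with probability at most $Cn^{1-q/3+q\gamma}$. Taking $\gamma$ small proves the first part.

The right side of (4.5) is the greatest maximizer of $X_{n,i}(s)+2cs$ when $t$ ranges over all of $[0,1]$. By (F4) it equals $c+O_p(\ell^{1/3})$, uniformly in $i$ and $|c|\le2\Delta$. This proves the second part. ∎

Put $\eta=8\delta/\epsilon$. Absorbing a remainder by perturbing the parabola, as in part (ii) below, is an idea taken from [8, Section 4].

**Lemma 4.5.** *Let $Y$ and $Y'$ be upper semicontinuous on a compact interval.*

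*(i) If $|Y'-Y|\le\delta$, then $V_Y(c-\epsilon)-\eta\le V_{Y'}(c)\le V_Y(c+\epsilon)+\eta$.*

*(ii) Suppose $|Y'(s)-Y(s)-\epsilon s^2|\le\delta$ for all $s$, and $V_Y$ jumps from $a$ to $b\ge a+1$. Then $V_{Y'}$ takes no value in $[a+\eta,b-\eta]$.*

*Proof.* (i) Let $v=V_Y(c+\epsilon)$. For $s>v+\eta$ we have $Y(s)+2cs<Y(v)+2cv-2\epsilon\eta$. Hence $s$ does not maximize $Y'(s)+2cs$. The lower bound is symmetric.

(ii) On $[a,b]$, $Y$ lies below its chord. So on $[a+\eta,b-\eta]$, $Y'$ lies below its own chord over $[a,b]$ by at least
$$
\epsilon(s-a)(b-s)-2\delta\ge\epsilon\eta/2-2\delta>0 .
$$
Such a point cannot maximize $Y'$ plus a linear function. ∎

*Proof of Theorem 3.2.* Fix $\vartheta\in(0,1)$ and put $e=\vartheta\ell^{-2/3}$. Let $X_i^\pm(s)=X_i(s)\pm\epsilon s^2$ if $j=2$, and $X_i^\pm=X_i$ otherwise. With $b_0$ a large constant, define
$$
A_i^\pm=\{m_j(X_i^\pm,\Delta/2\pm b_0\omega)>x_i\mp4e\}.
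$$
By Brownian scaling, $V_{X_i^\pm}$ has the law of $V$ with both axes rescaled by factors $1+O(\epsilon)$. So (4.1) and Theorem 3.1 apply to $X_i^\pm$.

When the processes are regular,
$$
A_i^-\subset\{m_j(X_i,D)>x_i\}\subset A_i^+ .
$$
This is trivial for $j=0,1$, and follows from Lemma 4.5(ii) for $j=2$. Since $\rho_j(x_i\pm4e)/\rho_j(x_i)=\exp O(\vartheta)$, we obtain
$$
\limsup_n\sum_i\mathbb P(A_i^+\setminus A_i^-)\le C\vartheta .
$$
As $\vartheta$ is arbitrary, it suffices to prove that, with probability tending to one,
$$
A_i^-\subset\{m_j(X_{n,i},D')>x_i'\}\subset A_i^+\qquad\text{for all }i.\tag{4.6}
$$
We may work on $\Omega_n$ and assume that all processes are regular.

For $j=0$, (4.6) follows from Lemma 4.5(i). For $j=2$, apply Lemma 4.5(ii) to the pairs $(X_i^-,X_{n,i})$ and $(X_{n,i},X_i^+)$. Each application shortens a jump by at most $2\eta$ and, by regularity, moves it by at most $3\omega$.

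Now let $j=1$. Consider triples $(m,c,I)$, where $m\in\{x_i-3e,\,x_i+2e\}$, $c\in e\mathbb Z$, both $c$ and $c'=c+m$ lie in $[-\Delta,\Delta]$, and $I$ is a window. Say that $Y$ is *split* at $(m,c,I)$ if $V_Y(c)$ and $V_Y(c')$ are distinct points of the interior of $I$.

Suppose that neither $X_i$ nor $X_{n,i}$ is split at any triple. If $m_1(X_{n,i},D')>x_i'$, then Lemma 4.5(i) shows that $V_{X_i}$ varies by at most $2\eta<h/2$ on a subinterval of $[-D',D']$ longer than $x_i-2e$. This subinterval contains some $[c,c+x_i-3e]$ with $c\in e\mathbb Z$. The values of $V_{X_i}$ at its two ends lie in the interior of one window, so they are equal, and $A_i^+$ occurs. Exchanging the two processes and using $m=x_i+2e$ gives the other inclusion in (4.6).

It remains to exclude splitting. By (4.3), and since $P(m)/e\le C_\vartheta\rho_1(x_i)$,
$$
\sum_i\sum_{(m,c,I)}\Pi\le C_\vartheta\sum_i\Delta\rho_1(x_i)=O(1).\tag{4.7}
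$$
By Lemma 4.2, $X_i$ is split at a given triple with probability $o(\Pi)$. So with probability tending to one, no $X_i$ is split.

For $X_{n,i}$, define $Q^n_\pm$ and $R^n_\pm$ in the same way as $Q_\pm$ and $R_\pm$, with $s$ restricted to $[-4\Delta,4\Delta]$. For $X_i$ this restriction changes $Q_\pm$ with probability at most $e^{-\Delta^3/C}$. Outside that event and $\Omega_n^c$, the four empirical variables are within $2\delta$ of their Brownian counterparts.

Let $\tilde I=t_i+n^{-1/3}\alpha_iI$. If $X_{n,i}$ is split at $(m,c,I)$, then $Q^n_\pm\le R^n_\pm$. Moreover, the step function $V_{X_{n,i}}$ has a jump in $(c,c']$, and the supporting line at this jump shows that $\mathcal S(\tilde I)$ occurs. Fix $b\ge2$ and $\epsilon_0>0$, and consider two cases.

If $R^n_-\vee R^n_+>b\sqrt h$, the second bound in (4.2) applies. On $\Omega_n$, this case has probability at most $C\Pi/b+e^{-\Delta^3/C}$.

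Otherwise $Q^n_\pm\le b\sqrt h$. This event is $\mathcal G(\tilde I)$-measurable, so (A5) and the first bound in (4.2) give
$$
\begin{aligned}
\mathbb P\bigl(\mathcal S(\tilde I),\ Q^n_\pm\le b\sqrt h\bigr)&\le\epsilon_0\,\mathbb P(Q^n_\pm\le b\sqrt h)+O(n^{-1/2})\\
&\le9\epsilon_0b^2\Pi+O(n^{-1/3-\gamma}).
\end{aligned}
$$

There are $n^{1/3}\ell^{O(1)}$ choices of $i$ and the triple. By (4.7), the probability that some $X_{n,i}$ is split is at most $C_\vartheta(1/b+\epsilon_0b^2)+o(1)$. Let $\epsilon_0\to0$ and then $b\to\infty$. This proves (4.6). ∎

## 5. Proofs of Theorems 2.1 and 2.2 and Proposition 2.1

*Proof of Theorem 2.1.* Let $j$ range over $\{0,2\}$, or over $\{0,1,2\}$ under (A5). Fix real numbers $z_j$ and put $x_j=\theta_j\ell^{1/3}(\mu_{n,j}+z_j/\ell)$. Then $\Gamma_{n,j}\le z_j$ means $M_{n,j}\le w_nx_j$.

Within distance $\ell^{-1/\sigma}$ of a maximizer of $w$ on the closure of $T_n$, we have $w_n/w=1+O(1/\ell)$. Hence $\ell^{-1/\sigma}/C\le\Lambda_n\le C$.

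Put $\bar y=(2/\sigma)\ell^{-1}\log\ell$. For $0\le y\le\bar y$, write $x_j(1+y)=\theta_j\ell^{1/3}(1+u)$. Then $u=O(\ell^{-2/3})$, and the exponent in $\rho_j$ is $-\ell/3-\ell u-\kappa\theta_j\ell^{1/3}+O(\ell^{-1/3})$. Substituting the definition of $\mu_{n,j}$, we find, uniformly in $y$,
$$
\rho_j(x_j(1+y))\sim n^{-1/3}\Lambda_n^{-1}e^{-z_j}n^{-y}.\tag{5.1}
$$
Let $y_i=w_n/w(t_i)-1$ and $x_{ij}=x_j(1+\min\{y_i,\bar y\})$. The function $n^{1-w_n/w(t)}$ varies by a factor $1+o(1)$ over a cell, and $n^{-\bar y}=\ell^{-2/\sigma}=o(\Lambda_n)$. So (5.1) gives
$$
\sum_{i:\,y_i\le\bar y}\Delta\rho_j(x_{ij})\to e^{-z_j},\qquad\sum_{i:\,y_i>\bar y}\Delta\rho_j(x_{ij})\to0.\tag{5.2}
$$

Let $M^{(i)}_{n,j}$ be defined as $M_{n,j}$, with $T_{n,i}$ in place of $T_n$. Work on the event in the second part of Lemma 4.4. By (4.5), the function
$$
s\mapsto n^{1/3}\{f(t_i)-\hat f_n(t_i+n^{-1/3}\alpha_is)\}/\beta_i
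$$
is the generalized inverse of $V_{X_{n,i}}$. The same function with $f$ in place of $\hat f_n$ is $s+O(n^{-\sigma/4})$ on the cell. The weights vary by a factor $1+O(n^{-\sigma/4})$ there. By regularity,
$$
m_j(X_{n,i},\Delta/2-3\omega)-\ell^{-1}\le\frac{M^{(i)}_{n,j}}{w(t_i)}\le m_j(X_{n,i},\Delta/2+3\omega)+\ell^{-1}.
$$
Put $A_{ij}=\{m_j(X_i,\Delta/2-3\omega)>x_{ij}\}$, and apply Theorem 3.2 to both bounds. With probability tending to one, the event $M^{(i)}_{n,j}>w_nx_j$ is equivalent to $A_{ij}$ in all cells with $y_i\le\bar y$, and implies $A_{ij}$ in all other cells. By Theorem 3.1 and (5.2), the other cells are negligible.

When $X_i$ is regular, $A_{ij}$ is unchanged if $X_i$ is restricted to $|s|\le\Delta/2-\omega$. These restrictions use increments of $W_n$ over disjoint intervals, so they are independent for different $i$. By Theorem 3.1,
$$
\mathbb P\Bigl(\bigcup_jA_{ij}\Bigr)=(1+o(1))\sum_j\Delta\rho_j(x_{ij})+O(n^{-3/8}).
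$$
There are $O(n^{1/3})$ cells. Hence (4.1) and (5.2) give
$$
\mathbb P(\Gamma_{n,j}\le z_j\text{ for all }j)=\prod_{i:\,y_i\le\bar y}\Bigl\{1-\mathbb P\Bigl(\bigcup_jA_{ij}\Bigr)\Bigr\}+o(1)\to\exp\Bigl\{-\sum_je^{-z_j}\Bigr\}.\qquad∎
$$

*Proof of Theorem 2.2.* For $j=1,2$ we have $\theta_j/\theta_0=4^{1/3}$. Since $\mu_{n,0}$ and $\mu_{n,j}$ are $1+O(\ell^{-2/3})$,
$$
4^{1/3}\frac{M_{n,0}}{M_{n,j}}=\frac{\mu_{n,0}+\Gamma_{n,0}/\ell}{\mu_{n,j}+\Gamma_{n,j}/\ell}=b_{n,j}+\frac{\Gamma_{n,0}-\Gamma_{n,j}}\ell+O_p(\ell^{-4/3}).
$$
The difference of two independent standard Gumbel variables is standard logistic.

For $w=\beta$, we have $M_{n,0}/M_{n,1}=E_n/J_n$. For $w=\alpha$, we have $M_{n,2}=n^{1/3}G_n$ and $M_{n,0}=n^{1/3}\sup_{T_n}|\hat f_n-f|/|f'|$. The latter is $O_p(\ell^{1/3})$, so with probability tending to one $\hat f_n$ maps $T_n$ into $(f(1),f(0))$. The mean value theorem and (A4) then give $M_{n,0}=n^{1/3}H_n(1+O_p(n^{-\sigma/4}))$. ∎

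*Proof of Proposition 2.1.* Let $I=[x,x']$. By Markov's inequality, it is enough to verify (A5) for a $\sigma$-field larger than $\mathcal G(I)$. We condition on all observations located outside $(x,x')$, and on their indices. In (b) we also condition on the censored observations inside.

Let $s_1<\dots<s_N$ be the remaining observation points in $(x,x')$. A line of positive slope that lies above $F_n^+$ can touch it only at upward jumps of $F_n$. So on $\mathcal S(I)$ there is an $a$ with $|a-f(x)|\le n^{-1/3}\ell$ such that $Y_k=F_n(s_k)-as_k$ has two maximizers.

Put $\vartheta=Cn^{-1/3}\ell$. In each model we construct a walk $T_1,\dots,T_N$ with exchangeable increments such that, for all such $a$ and all $k'<k$,
$$
\begin{aligned}
Y_k\ge Y_{k'}&\ \Longrightarrow\ T_k-T_{k'}\ge-\vartheta(k-k'),\\
Y_k\le Y_{k'}&\ \Longrightarrow\ T_k-T_{k'}\le\vartheta(k-k').
\end{aligned}\tag{5.3}
$$
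If $k_1<k_2$ both maximize $Y$, then $T_k-\vartheta k$ has a maximizer at most $k_1$, and $T_k+\vartheta k$ has one at least $k_2$. The concave majorant of $T$ then has a face with slope in $[-\vartheta,\vartheta]$.

In our walks, almost surely no two sets of increments have the same mean. The faces are then distributed as the cycles of a uniform random permutation of the increments, each cycle giving a face whose slope is its mean (Spitzer [20]; see [1, Theorem 1]). So the expected number of faces with slope in $[-\vartheta,\vartheta]$ is
$$
\sum_{j=1}^{N-1}\frac1j\,\mathbb P(|T_{j+1}-T_1|\le\vartheta j).\tag{5.4}
$$
We show that this tends to zero.

*Models (a) and (b).* Except with probability $O(n^{-1})$, at most $n^{2/3}\ell^{-9}$ observations fall in $I$, and in (b) at least $n/C$ subjects are at risk at time $1$. These events are determined by the conditioning. On them, the jumps of $F_n$ at the $s_k$ have heights $a_0(1+O(n^{-1/3}))$, with $a_0$ determined by the conditioning.

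The $s_k$ are the order statistics of a sample whose density on $I$ is constant up to a factor $1+O(n^{-1/3})$. Hence
$$
s_k-s_{k'}=|I|(U_k-U_{k'})(1+O(n^{-1/3}))
$$
for uniform order statistics $U_k$. So (5.3) holds with $T_k=k-U_kf(x)|I|/a_0$.

Now $U_{j+1}-U_1$ has the Beta$(j,N+1-j)$ law. The density of its logarithm is at most
$$
j\max_u\mathbb P\{\mathrm{Bin}(N,u)=j\}\le C\Bigl(\frac{jN}{N-j}\Bigr)^{1/2}.
$$
Thus (5.4) is at most $C\vartheta\sqrt N\sum_j\{j(N-j)\}^{-1/2}\le C\vartheta\sqrt N\to0$.

*Model (c).* Here $\mathcal S(I)$ is independent of the conditioning, and $N\le n^{2/3}\ell^{-9}$. Let $T_k$ be the sum of the errors $\xi_i$ at $s_1,\dots,s_k$. With probability $1-o(1)$ we have $\max|T_k|\le n^{2/3}$. Summation by parts then gives
$$
n(Y_k-Y_{k'})=\varsigma(s_k)(T_k-T_{k'})+O\bigl(n^{-1/3}\ell\,(k-k')\bigr),
$$
which implies (5.3).

Each fixed term of (5.4) tends to zero, because the errors have a continuous distribution function. By the Berry–Esseen theorem, the $j$th probability is at most $C(1+\vartheta j)/\sqrt j$. The terms with $j>j_0$ therefore sum to at most $C(j_0^{-1/2}+\vartheta\sqrt N)$. Let $n\to\infty$ and then $j_0\to\infty$. ∎
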